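\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{mechanism}{Mechanism}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}

\title{Differential privacy under finite-precision semantics:\\ a short proof by averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mechanism that is differentially private over the reals may lose this property when its noise is computed in finite precision. Gazeau, Miller and Palamidessi showed that truncating and rounding the answer restores privacy, in any dimension and at an explicit cost. Their proof passes through the $\infty$-Wasserstein distance and pointwise estimates of a density. We give a proof that needs neither: we integrate the privacy inequality over all translations. The argument treats truncated and ordinary answers together, and yields a slightly better bound. We also make explicit two provisos on which the original proof relies, and show that the statement is false without either of them. We then evaluate the bound for Laplacian noise on the line and in the plane.
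\end{abstract}

\section{Introduction}

Algorithms are usually analyzed over the real numbers and then run on machines that represent only finitely many of them. For most purposes it is enough to know that the resulting error is small. When the input is secret this is not enough, since even a tiny error may reveal which input was used.

Differential privacy \cite{DMNS} is especially exposed to this problem. It asks that the probability of each observation change by at most a factor $e^\epsilon$ when one record is added to a database or removed from it. The usual way to obtain it is to add random noise to the answer of a query. The following example shows how finite precision can destroy the guarantee, and why rounding helps.

\begin{example}
Suppose that a machine replaces an exact Laplacian noise by the nearest multiple of $2\delta$. The error is at most $\delta$, yet the true answers $0$ and $\delta$ now lead to disjoint sets of results, so one observation tells them apart.

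Suppose next that we divide the line into intervals of length $L\gg\delta$ and disclose only the interval containing the result. An interval is certainly reported if the exact noisy answer lies in its central part, of length $L-2\delta$. It is certainly not reported if that answer lies outside the enlarged interval, of length $L+2\delta$. The machine can therefore affect only a thin border, and it suffices to show that the border is much less likely than the central part.
\end{example}

Gazeau, Miller and Palamidessi \cite[Theorem~4.5]{GMP13} turned this reasoning into a general theorem. They consider a query of sensitivity $\Delta$ with values in $\R^m$, and a noise computed with error at most $\delta_t$ as long as it is not too large. Results outside a compact set raise an exception. The others are rounded, using cells of diameter at most $L$ whose border has at most $R$ times the volume of their central part. The theorem states that the resulting mechanism is $\epsilon'$-differentially private, where
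\begin{equation}\label{eq:old}
\epsilon'=\epsilon+\ln\bigl(1+R\,e^{\epsilon(L+\delta_t)/\Delta}\bigr).
\end{equation}

We give a simpler proof of this theorem, with $L$ in place of $L+\delta_t$. Its probabilistic content is one application of Tonelli's theorem (Lemma~\ref{lem:avg}) and two inclusions between events.

The proof in \cite{GMP13} uses two facts that are not among its numbered conditions. One is that truncation does not cut through a rounding cell. The other is a pair of deterministic error estimates, presented there without proof as consequences of the conditions. We keep the first as part of the model. For the second, our theorem applies whenever those estimates hold, so it covers every case that the original argument covers. It also applies without assuming them whenever the exact sampling function is continuous, as it is in both applications of \cite{GMP13}. Appendix~\ref{app} shows that neither proviso can simply be deleted.

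\subsection{Related work}

The closest work is \cite{GMP13}. We take from it the model, the parameters $L$ and $R$, and the idea of comparing the border of a cell with its central part. Its proof introduces the $\infty$-Wasserstein distance, extends it to certain measures without compact support, and proves two theorems about couplings. It then takes a Radon--Nikodym density, passes from an inequality between measures to a pointwise inequality between densities, selects a point where the density is small, and integrates back. The exception is a separate case. None of these steps is needed here. There is also a journal version \cite{GMP16}, whose full text we were not able to consult; our comparisons and numbered references are to \cite{GMP13}.

The use of truncation and rounding against finite-precision leaks was first published by Mironov \cite{Mironov}, for a particular floating-point implementation of the one-dimensional Laplacian. Andr\'es et al.\ \cite{ABCP} analyzed a discretization of the planar Laplacian. Later work obtains privacy from discrete mechanisms \cite{BV,CKS}, or adds fresh noise to an approximate sample \cite{Lin}. Susag and Hsu \cite{SH} verified a half-precision version of Mironov's mechanism by symbolic execution. These results concern particular or different mechanisms, and we know of no independent proof of the general theorem.

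The identity behind Lemma~\ref{lem:avg} is classical. It is the Fubini argument for the uniqueness of Haar measure; see \cite{Lyons} for arguments of this kind. Lemma~\ref{lem:back} is phrased in the manner of backward error analysis \cite{Wilkinson}. Our contribution is to use these ideas to prove the theorem of \cite{GMP13}.

\subsection{Plan of the paper}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:exact} proves the averaging inequality for the exact noise. Section~\ref{sec:impl} describes the implementation and proves the main theorem. Sections~\ref{sec:one} and~\ref{sec:two} apply it to Laplacian noise, and Section~\ref{sec:concl} concludes. The proof uses no result of \cite{GMP13} and does not depend on the appendix.

\section{Preliminaries and notation}\label{sec:prelim}

We fix an arbitrary norm on $\R^m$. For $S\subseteq\R^m$, we write $\diam S$ for its diameter and $S+h$ for its translate by $h$. Its outer and inner neighborhoods of radius $\delta$ are
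\[
S^{+\delta}=\{s+h \mid s\in S,\ \|h\|\le\delta\},\qquad
S^{-\delta}=\{x \mid x+h\in S\text{ whenever }\|h\|\le\delta\}.
\]

Lebesgue measure is denoted by $\lambda$, and ``measurable'' means Lebesgue measurable. Maps between subsets of Euclidean spaces are assumed to be Borel. If $S$ is Borel, then $S^{+\delta}$ and the complement of $S^{-\delta}$ are continuous images of Borel sets, so both neighborhoods are measurable.

\section{Differential privacy in the exact semantics}\label{sec:exact}

\subsection{Differential privacy and additive noise}

Let $\D$ be the set of databases, and write $D_1\sim D_2$ when $D_1$ and $D_2$ are adjacent.

\begin{definition}
A randomized mechanism $\K$ is \emph{$\epsilon$-differentially private} if
$P[\K(D_1)\in E]\le e^{\epsilon}P[\K(D_2)\in E]$
for all $D_1\sim D_2$ and all measurable sets $E$ of outputs.
\end{definition}

Let $f':\D\to\R^m$ be the query as the machine computes it, and let
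\[
\Delta=\sup_{D_1\sim D_2}\|f'(D_1)-f'(D_2)\|\in(0,\infty)
\]
be its sensitivity. The exact noise is a random variable $X$ in $\R^m$. We write $\mu_y$ for the law of $y+X$. Our three conditions are those of \cite{GMP13}, with the same numbers.

\begin{condition}\label{c1}
The law of $X$ is absolutely continuous, and $\mu_y(S)\le e^{\epsilon\|y-z\|/\Delta}\mu_z(S)$ for all $y,z\in\R^m$ and all measurable $S$.
\end{condition}

Since $\mu_y(S+h)=\mu_{y-h}(S)$, this gives
\begin{equation}\label{eq:shift}
\mu_y(S+h)\le e^{\epsilon\|h\|/\Delta}\,\mu_y(S).
\end{equation}
In particular $X$ has \emph{full support}: if a nonempty open set had probability zero, so would all its translates, and countably many of them cover $\R^m$.

\subsection{Averaging over translations}

Inequality \eqref{eq:shift} compares two sets of the same shape. Integrating it in $h$ compares sets of any two shapes.

\begin{lemma}\label{lem:avg}
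Assume Condition~\ref{c1}. Let $A$ and $B$ be measurable sets with $\|a-b\|\le L$ for all $a\in A$ and $b\in B$. Then, for every $y$,
\[
\lambda(A)\,\mu_y(B)\le e^{\epsilon L/\Delta}\,\lambda(B)\,\mu_y(A).
\]
\end{lemma}

\begin{proof}
After removing null sets, we may assume that $A$ and $B$ are Borel. The set $B\cap(A+h)$ is the translate of $A\cap(B-h)$ by $h$, and it is empty unless $\|h\|\le L$. Tonelli's theorem and \eqref{eq:shift} therefore give
\begin{align*}
\lambda(A)\,\mu_y(B)&=\int_{\R^m}\mu_y\bigl(B\cap(A+h)\bigr)\,dh\\
&\le e^{\epsilon L/\Delta}\int_{\R^m}\mu_y\bigl(A\cap(B-h)\bigr)\,dh
=e^{\epsilon L/\Delta}\,\lambda(B)\,\mu_y(A).\qedhere
\end{align*}
\end{proof}

\section{Differential privacy of the implementation}\label{sec:impl}

\subsection{Generating the noise}

The exact noise is $X=n(U)$, where $U$ is a random \emph{seed}. Seeds belong to a convex subset $\Omega$ of a normed space $\R^q$, on which $n$ is defined. In \cite{GMP13} the seed is uniform on the unit cube, but its law will play no role.

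The machine distorts the seed by a map $n_0:\Omega\to\Omega$ with $\|n_0(u)-u\|\le\delta_0$ for all $u$. It then applies an implementation $n':\Omega\to\R^m$ of $n$. Thus the computed noise is $X'=n'(n_0(U))$.

Fix a compact set $M\subseteq\R^m$ of admissible results. The constants $\delta_0,\delta_n,\delta_r$ and $k$ are positive, and we put
\[
\delta_t=k\delta_0+\delta_n,\qquad \rho=\diam M+\delta_r,\qquad
U_r=\{u\in\Omega \mid \|n(u)\|\le\rho\}.
\]
From now on, $S^+$ and $S^-$ abbreviate $S^{+\delta_t}$ and $S^{-\delta_t}$.

\begin{condition}\label{c2}
For all seeds $u,v$, if $\|n(u)\|\le\|n(v)\|$ then $\|n'(u)\|\le\|n'(v)\|$.
\end{condition}

\begin{condition}\label{c3}
\textup{(a)} For all $u,v\in U_r$, we have $\|n(u)-n'(v)\|\le k\|u-v\|+\delta_n$.

\textup{(b)} For all databases $D$ and all seeds $u\notin U_r$, we have $f'(D)+n(u)\notin M^+$.
\end{condition}

The proof in \cite{GMP13} uses the implementation through the following estimates, stated there at equations (3) and (2) respectively:
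\begin{equation}\label{eq:est}
\|n(u)-n'(n_0(u))\|\le\delta_t\quad(u\in U_r),\qquad
f'(D)+n'(n_0(u))\notin M\quad(u\notin U_r,\ D\in\D).
\end{equation}
They do not follow from the conditions alone, because $n_0$ may move a seed across the boundary of $U_r$. We allow for either assuming them or dispensing with them by continuity.

\begin{definition}
The sampler is \emph{regular} if $n$ is continuous or if \eqref{eq:est} holds.
\end{definition}

No continuity is required of the machine's maps $n_0$ and $n'$.

\subsection{Truncating and rounding the answer}

Let $r:\R^m\to\R^m$ be a rounding function with countably many values, for instance the nearest-point map of a grid with some rule for ties. Its nonempty fibers are the \emph{cells}. As in \cite[Appendix~B]{GMP13}, the complement of $M$ is a union of cells.

\begin{mechanism}
Let $T(z)=r(z)$ for $z\in M$, and let $T(z)$ be the exception value $\infty$ otherwise. The mechanism returns
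\[
\K(D)=T\bigl(f'(D)+X'\bigr).
\]
\end{mechanism}

Note that $T$ is constant on each cell. The two parameters of the rounding are
\[
L=\sup_{S\text{ a cell}}\diam S,\qquad
R=\sup_{S\text{ a cell}}\frac{\lambda(S^+\setminus S^-)}{\lambda(S^-)}.
\]
For \eqref{eq:old} to give a bound, both must be finite and every $\lambda(S^-)$ must be positive. We assume this throughout.

\subsection{The error as a displacement of the exact noise}

The next lemma says that whatever the machine reports could also be obtained by moving the exact noise by at most $\delta_t$. This includes the seeds on which the computation is very inaccurate.

\begin{lemma}\label{lem:back}
Assume Conditions~\ref{c1}--\ref{c3}, with a regular sampler. Let $y=f'(D)$, let $u$ be a seed, and let $v=n_0(u)$. There is an $x\in\R^m$ such that
\[
\|x-n(u)\|\le\delta_t\qquad\text{and}\qquad T(y+x)=T\bigl(y+n'(v)\bigr).
\]
\end{lemma}

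\begin{proof}
If \eqref{eq:est} holds, take $x=n'(v)$ when $u\in U_r$, and $x=n(u)$ otherwise; in the latter case both outputs are $\infty$. This is all that is needed in the situation treated in \cite{GMP13}.

Suppose instead that $n$ is continuous. Call a vector \emph{large} if its norm exceeds $\rho-\delta_t$. The full support of $X$ gives two facts.
\begin{itemize}
\item[(i)] \emph{If $z$ is large, then $T(y+z)=\infty$.} Indeed, some seed $w$ satisfies $\|n(w)-z\|<\delta_t$ and $\|n(w)\|>\rho$. Then $y+n(w)\notin M^+$ by Condition~\ref{c3}(b), so $y+z\notin M$.
\item[(ii)] \emph{If $\|n(w)\|\ge\rho$, then $n'(w)$ is large.} Indeed, some seed $w_0$ satisfies $\rho-k\delta_0<\|n(w_0)\|<\rho$. Conditions~\ref{c2} and~\ref{c3}(a) give $\|n'(w)\|\ge\|n'(w_0)\|\ge\|n(w_0)\|-\delta_n>\rho-\delta_t$.
\end{itemize}
If both $u$ and $v$ lie in $U_r$, take $x=n'(v)$ and use Condition~\ref{c3}(a). In the remaining cases $x$ and $n'(v)$ will both be large, which suffices by (i). If neither seed lies in $U_r$, take $x=n(u)$ and use (ii). If exactly one does, continuity gives a seed $w$ on the segment $[u,v]$ with $\|n(w)\|=\rho$, so that $w\in U_r$.
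\begin{itemize}
\item If $u\in U_r$, take $x=n'(w)$. It is within $\delta_t$ of $n(u)$ by Condition~\ref{c3}(a), and both $n'(w)$ and $n'(v)$ are large by (ii).
\item If $v\in U_r$, take $x=n(u)$, which is large. Since $w\ne u$, we have $\|w-v\|<\delta_0$. Hence $\|n(w)-n'(v)\|<\delta_t$ by Condition~\ref{c3}(a), and $n'(v)$ is large.\qedhere
\end{itemize}
\end{proof}

\subsection{Preservation of differential privacy}

\begin{theorem}\label{main}
Assume Conditions~\ref{c1}--\ref{c3}, with a regular sampler. Then $\K$ is $\epsilon''$-differentially private, where
\[
\epsilon''=\epsilon+\ln\bigl(1+R\,e^{\epsilon L/\Delta}\bigr).
\]
In particular, it is $\epsilon'$-differentially private for the value $\epsilon'\ge\epsilon''$ in \eqref{eq:old}.
\end{theorem}

\begin{proof}
Let $S$ be a cell, let $a\in S^-$, and let $b=s+h\in S^+$, with $s\in S$ and $\|h\|\le\delta_t$. Then $a-h\in S$, so $\|b-a\|=\|s-(a-h)\|\le L$. Lemma~\ref{lem:avg}, with $A=S^-$ and $B=S^+\setminus S^-$, gives for every $y$
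\begin{equation}\label{eq:cell}
\mu_y(S^+)=\mu_y(S^-)+\mu_y(S^+\setminus S^-)\le\bigl(1+R\,e^{\epsilon L/\Delta}\bigr)\,\mu_y(S^-).
\end{equation}

Now let $D_1\sim D_2$ and $y_i=f'(D_i)$. Let $E$ be any set of outputs, possibly containing $\infty$. Then $T^{-1}(E)$ is a countable disjoint union of cells $S_j$. By Lemma~\ref{lem:back},
\[
y_i+X\in\bigcup_j S_j^-\quad\Longrightarrow\quad\K(D_i)\in E
\quad\Longrightarrow\quad y_i+X\in\bigcup_j S_j^+ .
\]
The sets $S_j^-$ are disjoint and $\|y_1-y_2\|\le\Delta$. Hence, by Condition~\ref{c1} and \eqref{eq:cell},
\[
P[\K(D_1)\in E]\le\sum_j\mu_{y_1}(S_j^+)\le e^{\epsilon}\sum_j\mu_{y_2}(S_j^+)
\le e^{\epsilon''}\sum_j\mu_{y_2}(S_j^-)\le e^{\epsilon''}P[\K(D_2)\in E].\qedhere
\]
\end{proof}

\section{Application to the Laplacian noise on the line}\label{sec:one}

In this section and the next, $X$ has density proportional to $e^{-\beta\|x\|}$, where $\beta=\epsilon/\Delta$. Condition~\ref{c1} then follows from the triangle inequality. We consider implementations that satisfy Condition~\ref{c2} and are accurate enough that $\delta_t\le\delta_r$. We also suppose that the true answers lie in $M$. Condition~\ref{c3}(b) follows, since for $u\notin U_r$ and $z\in M$ we have $\|f'(D)+n(u)-z\|>\rho-\diam M=\delta_r$.

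\paragraph{Generating the noise.}
On $\Omega=(0,1)$, take the continuous function
\begin{equation}\label{eq:lap}
n(u)=-\beta^{-1}\sgn(u-\tfrac12)\,\ln\bigl(1-2|u-\tfrac12|\bigr).
\end{equation}
Its derivative is $2\beta^{-1}e^{\beta|n(u)|}$, and $U_r$ is an interval. So Condition~\ref{c3}(a) holds with $k=2\beta^{-1}e^{\beta\rho}$ and any bound $\delta_n$ for $|n-n'|$ on $U_r$.

\paragraph{Differential privacy.}
If the cells are intervals of length $L>2\delta_t$, then $R=4\delta_t/(L-2\delta_t)$, and Theorem~\ref{main} gives
\[
\epsilon''=\epsilon+\ln\Bigl(1+\frac{4\delta_t}{L-2\delta_t}\,e^{\beta L}\Bigr).
\]
This tends to $\epsilon$ as $\delta_t\to0$. The formula in \cite[Section~5]{GMP13} stays above $\epsilon+\ln2$, but only because it replaces $R$ by $(L+2\delta_t)/(L-2\delta_t)=1+R$.

\section{Application to the Laplacian noise in the plane}\label{sec:two}

\paragraph{Generating the noise.}
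We use the Euclidean norm for answers and the maximum norm for seeds. The radius $\|X\|$ has distribution function $C(s)=1-(1+\beta s)e^{-\beta s}$. Following \cite{ABCP}, we take
\[
n(u_1,u_2)=C^{-1}(u_1)\,(\cos2\pi u_2,\ \sin2\pi u_2),
\]
which is continuous on $\Omega=[0,1)\times[0,1]$.

The function $C^{-1}$ is not Lipschitz at $0$, but the additive term in Condition~\ref{c3}(a) absorbs this. Fix $0<\eta<\rho$. The derivative of $C$ is at least $\beta^2\eta e^{-\beta\rho}$ on $[\eta,\rho]$. Hence, for $u,v\in U_r$,
\[
\|n(u)-n(v)\|\le k\|u-v\|+\eta,\qquad\text{where } k=\frac{e^{\beta\rho}}{\beta^2\eta}+2\pi\rho .
\]
Condition~\ref{c3}(a) holds with this $k$ and with $\delta_n=\eta+\sup_{U_r}\|n-n'\|$.

\paragraph{Differential privacy.}
Suppose that the cells are squares of side $\ell>2\delta_t$, so that $L=\sqrt2\,\ell$. Then $S^-$ is a square of side $\ell-2\delta_t$, and $S^+$ lies in a square of side $\ell+2\delta_t$. Theorem~\ref{main} gives
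\[
\epsilon''\le\epsilon+\ln\Bigl(1+\frac{8\ell\delta_t}{(\ell-2\delta_t)^2}\,e^{\sqrt2\,\beta\ell}\Bigr).
\]

\section{Conclusion and future work}\label{sec:concl}

The theorem of Gazeau, Miller and Palamidessi follows from two observations. After truncation, the machine behaves as if it had moved the exact noise by at most $\delta_t$. Averaging the privacy inequality over translations shows that the inner and outer neighborhoods of a cell have comparable probabilities, so such a move can disclose little.

The averaging step uses \eqref{eq:shift} for all measurable sets, a property that Gaussian noise lacks. It would be useful to have an equally short argument for approximate differential privacy that includes this case.

\appendix
\section{The two provisos cannot be deleted}\label{app}

We give two mechanisms that satisfy Conditions~\ref{c1}--\ref{c3}, with finite $L$ and $R$, and are not differentially private for any finite parameter.

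In both, $m=q=1$, $\epsilon=\Delta=1$, and there are two adjacent databases with true answers $y=\pm\frac12$. We take $M=[-\frac12,\frac12]$ and $\rho=4$, and round to the nearest integer. Let $Q$ be the function \eqref{eq:lap} with $\beta=1$. The map $n_0$ sends $u\in(0,1)$ to a nearest point $j/1000$ with $1\le j\le999$. Put $\delta_0=\delta_n=10^{-3}$ and $k=2e^4$. Then $\delta_t<\frac18$, $L=1$ and $R<1$.

In each example $n'=n$, which gives Condition~\ref{c2}. The function $n$ agrees with $Q$ almost everywhere, which gives Condition~\ref{c1}. It also agrees with $Q$ on $U_r$, and $Q$ is $k$-Lipschitz on the interval where $|Q|\le4$, which gives Condition~\ref{c3}(a). Finally, $|y+n(u)|>\frac72$ outside $U_r$, which gives Condition~\ref{c3}(b).

\begin{example}[A sampler that is not regular]
Break ties toward zero, so that $M$ is a cell. Let $n=Q$, except that $n(j/1000)=5$ for $500\le j\le999$. The computed noise is either negative or equal to $5$, so for $y=-\frac12$ the output is always $\infty$. For $y=\frac12$, the noise $Q(0.499)=\ln0.998$ has positive probability and produces the output $0$.
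\end{example}

\begin{example}[A truncation that cuts a cell]
Let $n=Q$, which is continuous, and break ties upward. The cell $[\frac12,\frac32)$ meets $M$ in one point, so the output is $1$ exactly when $y+X'=\frac12$. For $y=\frac12$ this has positive probability, since $Q(\frac12)=0$. For $y=-\frac12$ it would require $Q(j/1000)=1$, that is, $2-j/500=1/e$, which is impossible because $e$ is irrational.
\end{example}

\end{document}
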